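# SWM CONTRASTS: ONE INEQUALITY LOCATES ALL THE MAXIMA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof of the theorem of Vrins, Verleysen and Jutten that the support width measure (SWM) contrast for bounded sources has no spurious local maximum. In any mixture, keep the source with the largest weight-to-width ratio, attenuate the others by a common factor, and renormalize. A two-line computation shows that the contrast strictly increases. A slight attenuation rules out mixing local maxima. A complete attenuation identifies the global maxima and shows that every source is a strict local maximum.

## 1. INTRODUCTION

In blind source separation (BSS), one observes $\mathbf{x}=\mathbf{A}\mathbf{s}$, where $\mathbf{A}$ is an unknown invertible matrix, and tries to retrieve the sources $\mathbf{s}=[s_1,\ldots,s_n]^T$ up to order and scale. Here the sources are real, independent and bounded, with zero mean and unit variance. If $\mathbf{V}$ whitens the observations, then $\mathbf{VA}$ is orthogonal, and a unit-variance output has the form

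$$y=\mathbf{u}^T\mathbf{V}\mathbf{x}=\mathbf{w}^T\mathbf{s},\qquad \mathbf{w}=(\mathbf{VA})^T\mathbf{u},\qquad \|\mathbf{w}\|_2=1 . \tag{1}$$

The map $\mathbf{u}\mapsto\mathbf{w}$ is an isometry of the unit sphere, so the maxima of a contrast may be studied in terms of $\mathbf{w}$. All maxima below are relative to this sphere. We call $\mathbf{w}$ *mixing* if it has at least two non-zero entries. Otherwise $\mathbf{w}$ is a signed basis vector $\pm\mathbf{e}_j$, and $y=\pm s_j$.

A local search can be trapped by a mixing local maximum, which motivates contrasts that have none, such as the kurtosis-based one of [2]. Support-based criteria were proposed by Pham [3] and by Cruces and Durán [4]. In [1], Vrins, Verleysen and Jutten studied $\mathcal{C}^n(\mathbf{w})\doteq-\|\Omega_y\|$, where $\|\Omega_y\|$ is the support width of the output. With signs and ties made explicit, their result is:

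- **(a)** for $n=2$, the contrast is a convex function of the angle on each quadrant;
- **(b)** for every $n$, the global maxima are the vectors $\pm\mathbf{e}_j$ for which $s_j$ has the smallest support width;
- **(c)** for every $n$, no mixing vector is a local maximum.

The main statement is (c), and it is the sense in which $\mathcal{C}^n$ is called a convex contrast in [1] when $n>2$. There, (b) is obtained by repeatedly merging two weights, and (c) is sketched by comparing two opposite perturbations of a pair of weights. A journal treatment appeared in [5], and simultaneous separation is covered in [6].

The shortest published argument for (c) that we know is the hidden convexity argument of Voss, Belkin and Rademacher [7, Section 2.1], given for another application. One restricts to the positive orthant and maps that part of the sphere onto a simplex by squaring the coordinates. One then checks that the contrast has become strictly convex, and uses the fact that local maxima of a strictly convex function are extreme points.

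In this paper, (b), (c) and the converse of (c) are all read off one inequality, which exhibits a better output directly. The move behind it has a precedent in the study of sparsity. Hurley and Rickard [8, proofs of Theorems 2.1 and 4.1] show, through transfers between pairs of entries, that enlarging the largest entry of a vector increases its $\ell^2/\ell^1$ ratio. This corresponds to sources of equal widths. What we add is the choice of entry for arbitrary widths and a direct verification that needs no transfers.

Section 2 computes the width of a mixture. Section 3 recalls why (a) holds, and Section 4, which does not depend on Section 3, proves (b) and (c). No result from the references is used in the proofs.

## 2. SUPPORT WIDTH OF A MIXTURE

**Definition 1 (Support width)** *For a bounded random variable $u$ with essential infimum $l_u$ and essential supremum $r_u$, set $\|\Omega_u\|\doteq r_u-l_u$.*

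Write $a_i\doteq\|\Omega_{s_i}\|$. Each $a_i$ is positive, since $s_i$ has unit variance. The following standard formula is the starting point in [1] as well. We include a proof, which does not require densities.

**Theorem 1** *For every $\mathbf{v}\in\mathbb{R}^n$, the support width of $\mathbf{v}^T\mathbf{s}$ is*

$$R(\mathbf{v})\doteq\sum_{i=1}^n a_i|v_i| . \tag{2}$$

*Proof:* Put $u_i=v_is_i$. Almost surely, $\sum_i u_i\le\sum_i r_{u_i}$. For $\epsilon>0$, each event $\{u_i>r_{u_i}-\epsilon\}$ has positive probability, and by independence so does their intersection. The essential supremum of $\sum_i u_i$ is therefore $\sum_i r_{u_i}$. Likewise, its essential infimum is $\sum_i l_{u_i}$. Subtract, and use $r_{u_i}-l_{u_i}=a_i|v_i|$. ∎

Thus $\mathcal{C}^n=-R$ on the unit sphere.

## 3. CONVEX CONTRAST: TWO SOURCES

Statement (a) already has a one-line proof in [1], which we recall for completeness. Write $\mathcal{C}^2(\theta)$ for the contrast at $\mathbf{w}=[\cos\theta,\sin\theta]^T$.

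**Theorem 2 (Convexity)** *The function $\mathcal{C}^2(\theta)$ is strictly convex on each interval $[p\pi/2,(p+1)\pi/2]$, $p\in\mathbb{Z}$.*

*Proof:* No weight changes sign on the interval, so by (2) the contrast is a linear combination of $\cos\theta$ and $\sin\theta$ there. Its second derivative is then $-\mathcal{C}^2(\theta)>0$. ∎

The same proof applies, for any $n$, along any great-circle arc contained in a closed orthant.

On the first quadrant, the derivative of the contrast is $a_1w_2-a_2w_1$. An ascent therefore leads to $s_1$ if $w_1/a_1>w_2/a_2$, and to $s_2$ if the inequality is reversed. This suggests which source to favor in general.

## 4. ANY NUMBER OF SOURCES

**Definition 2 (Dominant index)** *An index $k$ is* dominant *for a unit vector $\mathbf{w}$ if it maximizes $|w_k|/a_k$. Ties are allowed.*

A dominant index always exists and has $w_k\ne0$. Keeping the $k$-th weight and multiplying all the others by $t$ gives the non-zero vector

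$$\mathbf{v}_t\doteq t\,\mathbf{w}+(1-t)\,w_k\mathbf{e}_k . \tag{3}$$

**Theorem 3 (Attenuation)** *If $\mathbf{w}$ is a mixing unit vector and $k$ is dominant, then*

$$\mathcal{C}^n\big(\mathbf{v}_t/\|\mathbf{v}_t\|_2\big)>\mathcal{C}^n(\mathbf{w})\qquad\text{for all } 0\le t<1 .$$

*Proof:* Multiplying $a_k|w_i|\le|w_k|a_i$ by $|w_i|$ and summing over $i$ gives $a_k\le|w_k|R(\mathbf{w})$. Hence

$$\begin{aligned}
R(\mathbf{v}_t)=tR(\mathbf{w})+(1-t)a_k|w_k|&\le\big(t+(1-t)w_k^2\big)R(\mathbf{w})\\
&=(\mathbf{w}^T\mathbf{v}_t)\,R(\mathbf{w})<\|\mathbf{v}_t\|_2\,R(\mathbf{w}) .
\end{aligned} \tag{4}$$

The last step is the Cauchy–Schwarz inequality. It is strict because $\mathbf{v}_t$ and $\mathbf{w}$ are distinct and have the same non-zero $k$-th entry, so they are not proportional. Divide by $\|\mathbf{v}_t\|_2$. ∎

Statements (b) and (c) correspond to the two ends of the range of $t$.

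**Proposition 1** *The global maxima of $\mathcal{C}^n$ are exactly the vectors $\pm\mathbf{e}_j$ with $a_j=\min_i a_i$.*

*Proof:* By Theorem 3 with $t=0$, every mixing vector is strictly worse than one of the $2n$ vectors $\pm\mathbf{e}_j$. At these, the contrast equals $-a_j$. ∎

**Proposition 2** *No mixing vector is a local maximum of $\mathcal{C}^n$. Conversely, every $\pm\mathbf{e}_j$ is a strict local maximum.*

*Proof:* If $\mathbf{w}$ is mixing, the strictly better points $\mathbf{v}_t/\|\mathbf{v}_t\|_2$ tend to $\mathbf{w}$ as $t\to1$, so $\mathbf{w}$ is not a local maximum.

Conversely, a unit vector $\mathbf{w}\neq\pm\mathbf{e}_j$ close enough to $\pm\mathbf{e}_j$ is mixing, and $j$ is dominant for it, since $|w_j|/a_j$ is near $1/a_j$ and the other ratios are near $0$. Theorem 3 with $t=0$ gives $\mathcal{C}^n(\pm\mathbf{e}_j)>\mathcal{C}^n(\mathbf{w})$. ∎

## 5. DISCUSSION AND CONCLUSION

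The location of the maxima was known, and the contribution here is the proof. Inequality (4) replaces both the iterated merging and the two-sided perturbation of [1].

The proof also has fewer ingredients than the arguments by convexity. Besides that of [7], two such arguments are standard. One applies Theorem 2 to an arc through a mixing point, and the other maximizes the squared Euclidean norm over the polytope $\{R\le1\}$. All three are short, and that of [7] covers many other contrasts. However, each only excludes mixing local maxima. Compactness or a second inequality is then needed for (b), and a further estimate is needed for the converse of (c). Theorem 3 gives all three conclusions with no change of variables, derivative, extreme-point principle or compactness argument.

It also gives an explicit ascending path. For $0\le t'<t\le1$, the vector $\mathbf{v}_t/\|\mathbf{v}_t\|_2$ is still mixing and still has $k$ as a dominant index. Applying Theorem 3 to it with the factor $t'/t$ shows that $\mathbf{v}_{t'}/\|\mathbf{v}_{t'}\|_2$ is strictly better. The contrast thus increases strictly along the whole arc from any mixture to a dominant source. This path describes the landscape and is not a blind algorithm, since it depends on the unknown $\mathbf{w}$.

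Like the theorems of [1], these results concern exact support widths of bounded sources. The extension to unbounded "finite" sources is supported in [1] by simulations only, and we make no claim about it.
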